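# Exact propriety conditions for the reference posterior of seismic fragility curves and surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A seismic fragility curve gives the probability that a structure fails as a function of an intensity measure (IM) of the ground motion. For binary test results, Van Biesbroeck, Gauchy, Feau and Garnier proposed to estimate it with the Jeffreys prior. They concluded that the posterior is proper when the IM is scalar and log-normal, the link is the probit, and the sample is not degenerate. This paper replaces that statement with exact criteria, valid for every link whose information weight decays exponentially. For a scalar IM, we give a necessary and sufficient condition that covers every IM distribution and every sample. It implies that the prior itself can be proper only if the IM is discrete with finite Shannon entropy, and that no stronger restriction on the masses is necessary. For $d$ IMs with a regular joint density, the posterior is proper exactly when the cone of parameters separating the data has dimension less than $(d+3)/2$. For log-normal IMs, we determine the prior up to constant factors on the whole parameter domain. We also find the exact range of exponents for which the constrained reference prior is proper, which is smaller than the range previously proposed.

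## 1. Introduction

Fragility curves link the seismic hazard at a site to the risk of failure of the equipment installed there. They often have to be estimated from a few tests that record only whether the equipment failed. With so little data the prior matters, and objective priors are attractive. These priors usually have infinite mass. Before any posterior is sampled, one must therefore know that it can be normalized.

Van Biesbroeck, Gauchy, Feau and Garnier [1] derived the Jeffreys prior $J$ of the probit-lognormal model with median $\alpha$ and log standard deviation $\beta$. Their Fisher information is averaged over the distribution of the IM. Taking this distribution to be log-normal, they computed the limiting behavior of $J$ in each parameter with the other held fixed. They concluded that the prior is improper and that the posterior is proper for non-degenerate samples. In [2], the same authors state that non-degeneracy is necessary and sufficient in this setting, and they propose the constrained priors $\beta^\gamma J$, $0<\gamma<2$, to handle degenerate samples.

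The wider literature on binary regression mostly treats the design as fixed. The Jeffreys prior is then proper. See Ibrahim and Laud [3], Chen, Ibrahim and Kim [4], and Dowty [5], who bounds its mass using the Cauchy–Binet formula. For the flat prior, Chen and Shao [6] relate propriety to the absence of separation in the sense of Albert and Anderson [7]. For proper heavy-tailed product priors, Ghosh, Li and Mitra [8] decide when posterior means exist, and Karakuş and Eyüpoğlu [9] compute posterior tail indices from the dimensions of sections of the separation cone. These results do not cover the prior of [1], whose behavior depends on the whole distribution of the IM.

In this paper we remove the log-normal assumption, the probit assumption and the restriction to a single IM. Theorem 1 settles the scalar problem for all distributions and all samples. Theorem 2 treats fragility surfaces, where the threshold for propriety differs both from that of the flat prior and from that of the fixed-design Jeffreys prior. All our estimates are joint in the parameters. This matters even in the setting of [1], because limits taken one parameter at a time do not decide integrability (see Section 4.1).

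Several ideas are borrowed. We expand the Fisher determinant as in [3, 5], and we use the classical Whitney decomposition of a half-plane. The comparison of prior decay with the dimension of a cone also underlies [9]. The orders $|\theta|^{-1}$ and $|\theta|^{-3}$ of the Fisher eigenvalues at a large parameter $\theta$ are familiar in logistic regression with Gaussian or regular design [10].

Section 2 sets up the model, and Section 3 states and discusses the results. Section 4 applies them to two cases, and Section 5 concludes. The proofs are in Appendix A.

## 2. Bayesian model for parametric fragility curves and surfaces

Let $a\in(0,\infty)^d$ be a vector of IMs. Write $x=\log a$ componentwise and $\tilde x=(1,x)$. The probability of failure is

$$P_f(a)=F(\theta\cdot\tilde x),\qquad \theta=(b_0,b)\in\Theta=\mathbb R\times B,$$

where $B\subset\mathbb R^d$ is a nonempty open polyhedral convex cone, such as $(0,\infty)^d$ or $\mathbb R^d$. The *scalar model* is the case $d=1$, $B=(0,\infty)$. With $F=\Phi$, $b=1/\beta$ and $b_0=-(\log\alpha)/\beta$, it is the model of [1].

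Let $\nu$ be the law of the random log-IM $X$. The following assumption is in force throughout.

**Assumption 1.** The distribution function $F$ has a continuous positive density, and

$$w(t):=\frac{F'(t)^2}{F(t)(1-F(t))}\le Ce^{-c|t|}$$

for some $c,C>0$. The law $\nu$ is not carried by an affine hyperplane. If $d\ge2$, then $\mathbb E|X|<\infty$.

The probit, logit and complementary log-log links all qualify. No moment is required when $d=1$.

The Fisher information and the Jeffreys prior are

$$\mathcal I(\theta)=\mathbb E\big[w(\theta\cdot\tilde X)\tilde X\tilde X^T\big],\qquad J(\theta)=\sqrt{\det\mathcal I(\theta)}.$$

For $d=1$, the matrix $\mathcal I(\theta)$ is finite whenever $b\neq0$. For $d\ge2$, it is finite almost everywhere, because

$$\int_{|\theta|\le R}\operatorname{tr}\mathcal I(\theta)\,d\theta\le(2R)^d\|w\|_1\,\mathbb E|\tilde X|.$$

The first moment cannot simply be dropped for $d\ge2$. Suppose that $\nu$ is rotation invariant with $\mathbb E|X|=\infty$. Given $|X|=\rho$ large, the event $|b\cdot X|\le1$ has probability at least a constant times $1/\rho$. Hence $\operatorname{tr}\mathcal I(\theta)=\infty$ for every $\theta$.

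A sample is any list $(x_i,z_i)_{i=1}^k$ in $\mathbb R^d\times\{0,1\}$, where $z_i=1$ denotes a failure. Repeated IM values are allowed. The likelihood and the normalizing constant are

$$\ell_k(\theta)=\prod_{i=1}^kF(\theta\cdot\tilde x_i)^{z_i}\big(1-F(\theta\cdot\tilde x_i)\big)^{1-z_i},\qquad Z=\int_\Theta\ell_kJ\,d\theta .$$

We always have $Z>0$, so the posterior is proper exactly when $Z<\infty$. This does not depend on the parametrization. For $k=0$, $Z$ is the mass of the prior.

Below, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 3. Propriety of the Jeffreys posterior

### 3.1. A scalar IM with an arbitrary distribution

In the scalar model, set

$$u=\max\{x_i:z_i=0\},\qquad v=\min\{x_i:z_i=1\},$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Partition the pairs $x<y$ into the Whitney cells

$$W_{j,n}=\{(x,y):\ 2^j\le y-x<2^{j+1},\ \ n2^j\le x<(n+1)2^j\},\qquad j,n\in\mathbb Z .$$

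Writing $\nu^2=\nu\otimes\nu$, define

$$\mathcal E=\{(x,y):\ x<y,\ \ 2x-y\le v,\ \ 2y-x\ge u\},\qquad S=\sum_{j,n\in\mathbb Z}\sqrt{\nu^2(W_{j,n}\cap\mathcal E)} .$$

A pair belongs to $\mathcal E$ when the interval $[x,y]$, tripled about its center, has no observed failure to its left and no observed non-failure to its right.

**Theorem 1.** *In the scalar model, there are $c,C>0$ depending only on $F$ such that, for every $\nu$, every $k\ge0$ and every sample,*

$$c^{k+1}S\le Z\le C(1+S).$$

*In particular, the posterior is proper if and only if $S<\infty$.*

The series simplifies according to the order of $u$ and $v$. When $v$ is finite, let

$$m_j=\nu\{|x-v|<2^j\},\qquad r_j=m_{j+1}-m_j .$$

**Corollary 1.** *Consider the scalar model.*

*(a) If $u>v$ (overlap), the posterior is proper if and only if*

$$\sum_{j\ge0}\sqrt{r_j}<\infty. \tag{1}$$

*(b) If $u=v$ (a tie), the posterior is proper if and only if (1) holds and*

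$$\sum_{j<0}\sqrt{r_jm_j}<\infty. \tag{2}$$

*(c) If $u<v$ (separation, or at most one kind of outcome), then*

$$\int_{\{u\le x\le v\}}\log\frac1{\nu(\{x\})}\,\nu(dx)\le1+4S .$$

*In this case the posterior is therefore improper unless the restriction of $\nu$ to $\{u\le x\le v\}$ is purely atomic with finite entropy.*

Taking $k=0$ in (c) shows that a proper Jeffreys prior requires a discrete IM with finite entropy. The next result gives the best conditions that can be stated in terms of the masses alone.

**Corollary 2.** *Let $(p_l)$ be a finite or countable family of at least two positive numbers with sum 1. Consider the scalar model with $\nu=\sum_lp_l\delta_{\xi_l}$, where the $\xi_l$ are distinct.*

*(a) The Jeffreys prior is proper for some choice of $(\xi_l)$ if and only if $\sum_lp_l\log(1/p_l)<\infty$.*

*(b) It is proper for every choice of $(\xi_l)$ if and only if $\sum_l\sqrt{p_l}<\infty$.*

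### 3.2. Vector-valued IMs

We begin with a bound on the prior that requires no regularity of $\nu$.

**Proposition 1.** *There is a constant $C$, depending only on $F$ and $d$, such that for all $R>0$,*

$$\int_{R\le|b|\le2R}\int_{\mathbb R}J(b_0,b)\,db_0\,db\le C\,\big(R\,\mathbb E|X|\big)^{(d-1)/2}.$$

*For $d=1$ the right-hand side is read as $C$.*

The power of $R$ is attained as $R\to\infty$ for every law with a density; see (A.6).

Let $k\ge1$ and $\varepsilon_i=2z_i-1$. The separation cone and its dimension are

$$K=\{\theta\in\overline\Theta:\ \varepsilon_i\,\theta\cdot\tilde x_i\ge0\text{ for all }i\},\qquad q=\dim K .$$

In the scalar model, $q=0,1,2$ correspond to $u>v$, $u=v$ and $u<v$.

**Theorem 2.** *Let $d\ge1$ and $\mathbb E|X|<\infty$.*

*(a) If $q=0$, the posterior is proper.*

*(b) Suppose that $\nu$ has a density. For $\nu^{\otimes k}$-almost every $(x_1,\dots,x_k)$ and all outcomes $(z_1,\dots,z_k)$, the posterior is proper if and only if $q=0$.*

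*(c) Suppose that $\nu$ has a density $p(x)\le C(1+|x|)^{-d-3}$. Take any sample such that $p$ is bounded away from zero near each $x_i$. Then the posterior is proper if and only if*

$$q<\frac{d+3}2 .$$

*Moreover, if $q\ge1$, then for all large $R$,*

$$\int_{\theta\in\Theta,\ R\le|\theta|<2R}\ell_kJ\,d\theta\asymp R^{\,q-(d+3)/2}. \tag{3}$$

*For $1\le q<(d+3)/2$, the posterior moment of $|\theta|$ of order $s>0$ is thus finite exactly when $s<(d+3)/2-q$.*

### 3.3. Constrained and log-normal priors

The constrained prior $\beta^\gamma J$ of [2] extends to every dimension as $\pi_\gamma=|b|^{-\gamma}J$.

**Proposition 2.** *Suppose that $\mathbb E|X|^2<\infty$.*

*(a) If $(d-1)/2<\gamma<d$, then $\pi_\gamma$ is proper.*

*(b) If $\gamma\ge d$, the posterior under $\pi_\gamma$ is improper for every sample.*

*(c) If $\gamma\le(d-1)/2$ and $\nu$ has a density, then $\pi_\gamma$ is improper.*

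*(d) Whenever the Jeffreys posterior is proper, it gives the event $\{|b|<\eta\}$ a probability $\asymp\eta^d$ as $\eta\to0$.*

**Proposition 3.** *Let $F=\Phi$ and $\nu=\mathcal N(\mu,\Sigma)$. Put $\tau=b_0+b\cdot\mu$ and $\rho^2=1+b^T\Sigma b$. Then, for all $\theta$ and with constants depending only on $d$,*

$$J(\theta)\asymp\sqrt{\det\Sigma}\;\rho^{-(d+3)/2}\Big(1+\frac{|\tau|}{\rho^2}\Big)^{(d+1)/2}\exp\Big(-\frac{(d+1)\tau^2}{4\rho^2}\Big).$$

### 3.4. Discussion

None of the criteria involves the link. In the scalar model, the sample enters only through $u$ and $v$.

Condition (1) does not depend on the center $v$, since a change of center moves each large annulus into at most three consecutive ones. It is necessary for every sample: any sample can be made to overlap by adding two observations, and this only lowers the likelihood. By the Cauchy–Schwarz inequality, (1) holds as soon as $\mathbb E[\log^{1+\epsilon}(2+|X|)]<\infty$ for some $\epsilon>0$, which is an iterated-logarithm moment of the IM. It fails when $r_j\asymp j^{-2}$. So the conclusion of [1] extends far beyond log-normal laws, although not to all laws.

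Condition (2) holds when $\nu$ has a bounded density near $v$. It fails for a density with $r_j\asymp|j|^{-3/2}$ as $j\to-\infty$. For a positive, locally bounded density satisfying (1), the posterior is therefore proper exactly when $u\ge v$. This includes log-normal IMs and Gaussian kernel estimates of the law of the log-IM.

## 4. Applications

### 4.1. Case study 1: a log-normal IM

Take the scalar probit model with $X\sim\mathcal N(\mu,\sigma^2)$. Since $d\theta=d\alpha\,d\beta/(\alpha\beta^3)$, Proposition 3 gives the prior density in the parameters of [1], with absolute constants:

$$J(\alpha,\beta)\asymp\frac{\sigma}{\alpha\beta(\sigma^2+\beta^2)}\Big(1+\frac{\beta|\log\alpha-\mu|}{\sigma^2+\beta^2}\Big)\exp\Big(-\frac{(\log\alpha-\mu)^2}{2(\sigma^2+\beta^2)}\Big). \tag{4}$$

This contains the orders of magnitude in Propositions 2–4 of [1], and it remains valid when $\alpha$ and $\beta$ vary together.

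The joint behavior has practical consequences. For fixed $\alpha$, (4) decays like $\beta^{-3}$. However, $\log\alpha$ spreads over a range of order $\beta$, so the marginal density of $\beta$ decays only like $\beta^{-2}$. By Proposition 2(d), every proper Jeffreys posterior satisfies $\mathbb P(\beta>t\mid\text{data})\asymp1/t$. The posterior mean of $\beta$ is infinite at every sample size, and $\beta$ should be summarized by quantiles.

For $0<\gamma<2$, the function $\beta^\gamma J$ is integrable in each parameter when the other is fixed. By Proposition 2, it is jointly integrable only for $0<\gamma<1$, and for $1\le\gamma<2$ no sample gives a proper posterior. On the untruncated domain, the range proposed in the March 2025 version of [2] must therefore be reduced to $0<\gamma<1$.

### 4.2. Case study 2: repeated tests

Test campaigns often use the same IM level several times. Assume the density conditions of Theorem 2(c). Suppose that all tests are made at one level and that both outcomes occur. Then $q=d$. The posterior is proper for one or two IMs, and improper for three or more.

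More generally, suppose that both outcomes occur at each of $r$ affinely independent values of the log-IM. Then $q\le d+1-r$, so $r\ge d/2$ guarantees a proper posterior. If $B=\mathbb R^d$ and there are no other observations, then $q=d+1-r$ and this condition is also necessary. For the same designs, a flat prior needs $r=d+1$.

## 5. Conclusion

For fragility curves, the propriety of the Jeffreys posterior is decided by a single series, whatever the IM distribution and the sample. For fragility surfaces with a regular IM density, it is decided by comparing the dimension of the separation cone with $(d+3)/2$. For any density with a finite mean, overlap is almost surely necessary and sufficient.

Some cases remain without an explicit criterion, notably separated samples with $d\ge2$ and a singular law. For these, Lemma 1 below gives only an integral criterion that does not involve the link.

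## Appendix A. Proofs

We use two standard facts about determinants.

- *Andréief's identity* [11], the integral form of the Cauchy–Binet formula: for $f\in L^2(\lambda;\mathbb R^m)$,

$$\det\int ff^T\,d\lambda=\frac1{m!}\int\det\big(f(y_1),\dots,f(y_m)\big)^2\,d\lambda^{\otimes m}. \tag{A.1}$$

- *Fischer's inequality* [12]: the determinant of a positive semidefinite matrix is at most any diagonal entry times the complementary principal minor.

### A.1. Preliminary lemmas

Define

$$\mathcal I_0(\theta)=\int_{|\theta\cdot\tilde x|\le1}\tilde x\tilde x^T\,\nu(dx),\qquad J_0=\sqrt{\det\mathcal I_0},$$

$$P=\{\theta\in\Theta:\ \varepsilon_i\,\theta\cdot\tilde x_i\ge-1\text{ for all }i\},\qquad G=\mathbf 1_PJ_0,\qquad V=\int G\,d\theta .$$

**Lemma 1.** *With constants depending only on $F$ and $d$, for almost every $\theta\in\Theta$,*

$$c^{k+1}G(\theta)\le\ell_k(\theta)J(\theta)\le C\sum_{n\ge1}e^{-cn}G(\theta/n).$$

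*Consequently $c^{k+1}V\le Z\le CV$.*

**Lemma 2.** *Let $k\ge1$.*

*(a) The set $P$ lies within a bounded distance of $K$.*

*(b) If $q\ge1$, there are a unit vector $\theta^*=(b_0^*,b^*)\in K$ and an index $i$ such that $\theta^*\cdot\tilde x_i=0$ and $b^*\ne0$.*

*Proof of Lemma 1.* On $P$, each factor of $\ell_k$ is at least $\min(F(-1),1-F(1))$. Also $w\ge c\mathbf 1_{[-1,1]}$, so $J\ge cJ_0$. This gives the lower bound.

Since $(2\arcsin\sqrt F)'=\sqrt w$, both $F(-t)$ and $1-F(t)$ decay exponentially as $t\to\infty$. Fix $\theta\in\Theta$ and $y_0,\dots,y_d\in\mathbb R^d$. Let $n$ be the least positive integer that is at least as large as all the numbers $|\theta\cdot\tilde y_j|$ and $-\varepsilon_i\,\theta\cdot\tilde x_i$. Then $\theta/n\in P$. If $n\ge2$, one of these numbers exceeds $n-1$, and the corresponding factor of $\ell_k(\theta)^2\prod_jw(\theta\cdot\tilde y_j)$ is exponentially small in $n$. The other likelihood factors are at most 1, and $w$ is bounded. Hence

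$$\ell_k(\theta)^2\prod_{j=0}^dw(\theta\cdot\tilde y_j)\le C\sum_{n\ge1}e^{-2cn}\,\mathbf 1_P(\theta/n)\prod_{j=0}^d\mathbf 1\{|\theta\cdot\tilde y_j|\le n\}.$$

Multiply by $\det(\tilde y_0,\dots,\tilde y_d)^2$, integrate against $\nu^{\otimes(d+1)}$, and apply (A.1). This gives $\ell_k^2J^2\le C\sum_ne^{-2cn}G(\theta/n)^2$. The upper bound follows because the square root is subadditive. Finally, $\int G(\theta/n)\,d\theta=n^{d+1}V$. ∎

*Proof of Lemma 2.* (a) Hoffman's theorem [13] states that for every matrix $A$ there is a constant $H$ such that

$$\operatorname{dist}\big(\theta,\{\kappa:A\kappa\ge0\}\big)\le H\|(A\theta)_-\|_\infty\quad\text{for all }\theta .$$

Take as rows of $A$ the vectors $\varepsilon_i\tilde x_i$ and the inner normals to the facets of $\Theta$. On $P$, the right-hand side is at most $H$.

(b) Take $\theta\in K\setminus\{0\}$. If some $\theta\cdot\tilde x_i$ vanishes, then $b\ne0$, and we normalize $\theta$. Otherwise, perturb $\theta$ inside $\overline\Theta$ so that $b\neq0$ and all the data constraints remain strict. Then move $b_0$ in the direction $-\varepsilon_1$ until a data constraint first becomes an equality, and normalize. ∎

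### A.2. Proof of Theorem 1

By Lemma 1, it suffices to prove that

$$\tfrac4{729}S\le V\le8S+64\sqrt2 .$$

Parametrize $\theta$ by its window $[s,t]=\{x:|b_0+bx|\le1\}$. Then $d\theta=4(t-s)^{-3}\,ds\,dt$, and $\theta\in P$ exactly when $s\le v$ and $t\ge u$. We call such windows admissible. For a Borel set $A\subset\{x<y\}$, put

$$V(A)=4\iint_{s<t,\ s\le v,\ t\ge u}\Big(\int_{A\cap[s,t]^2}(y-x)^2\,d\nu^2\Big)^{1/2}\frac{ds\,dt}{(t-s)^3}.$$

This set function is countably subadditive. By (A.1), $V=V(\{x<y\})$.

*Lower bound.* Suppose that $W_{j,n}$ meets $\mathcal E$, and let $h=2^j$. Consider the square

$$Q_{j,n}=\{(s,t):\ (n-3)h\le s<(n-2)h,\ \ (n+5)h\le t<(n+6)h\}.$$

Every pair in $W_{j,n}$ satisfies $2x-y>(n-2)h$ and $2y-x<(n+5)h$. So each window in $Q_{j,n}$ is admissible and contains both points of every pair in $W_{j,n}$.

On $Q_{j,n}$ we have $7h<t-s<9h$, so squares with different $j$ are disjoint. Squares with the same $j$ have disjoint ranges of $s$. Each square contributes to $V$ at least

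$$4h^2(9h)^{-3}\,h\sqrt{\nu^2(W_{j,n}\cap\mathcal E)}.$$

Summing gives the lower bound.

*Upper bound.* Let $A\subset W_{j,n}$, and suppose that every admissible window containing a pair of $A$ has length at least $\delta$. Such a window contains the point $(n+1)2^j$. For a given length $\lambda$, its left end therefore ranges over an interval of length at most $\lambda$. Hence

$$V(A)\le4\cdot2^{j+1}\sqrt{\nu^2(A)}\int_\delta^\infty\frac{d\lambda}{\lambda^2}=\frac{8\cdot2^j}{\delta}\sqrt{\nu^2(A)}. \tag{A.2}$$

The choice $\delta=2^j$ is always allowed, and it gives $V(\mathcal E)\le8S$.

The remaining pairs lie in

$$\mathcal E_+=\{0<y-x<x-v\}\qquad\text{or}\qquad\mathcal E_-=\{0<y-x<u-y\}.$$

If $v=+\infty$, then $\mathcal E_+$ is empty. Otherwise, for $i\in\mathbb Z$, let $A_i$ be the part of $\mathcal E_+$ where $2^i\le x-v<2^{i+1}$. Both points of a pair in $A_i$ lie in $D_i=[v+2^i,v+2^{i+2})$, and $A_i$ meets only cells with $j\le i$. An admissible window containing such a pair has length at least $x-v\ge2^i$.

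With $I_n=[n2^j,(n+1)2^j)$, we have $W_{j,n}\subset I_n\times(I_{n+1}\cup I_{n+2})$. The Cauchy–Schwarz inequality gives

$$\sum_n\sqrt{\nu^2(W_{j,n}\cap A_i)}\le\sqrt2\,\nu(D_i).$$

Each point lies in at most two of the sets $D_i$. So (A.2) yields

$$V(\mathcal E_+)\le8\sqrt2\sum_i\nu(D_i)\sum_{j\le i}2^{j-i}\le32\sqrt2 .$$

This bound holds for all $\nu$, $u$ and $v$. Reflecting the real line gives the same bound for $V(\mathcal E_-)$. ∎

### A.3. Proof of Corollary 1

*Parts (a) and (b).* Translating $\nu$ and the sample does not change $Z$, so we may assume that $v=0\le u$. For $(x,y)\in\mathcal E$, let $h=y-x$ and $M=\max(|x|,|y|)$. The definition of $\mathcal E$ gives $x\le h$ and $y\ge u-h$. Hence

$$h/2\le M\le2h,\qquad u\le6M .$$

Let $\mathcal E_j=\mathcal E\cap\{2^j\le M<2^{j+1}\}$. Each $\mathcal E_j$ meets a bounded number of cells, and each cell meets at most three of the $\mathcal E_j$. Therefore

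$$S\asymp\sum_j\sqrt{\nu^2(\mathcal E_j)}.$$

A pair in $\mathcal E_j$ has one point in the $j$th annulus and both points in $(-2^{j+1},2^{j+1})$. Thus $\nu^2(\mathcal E_j)\le r_jm_{j+1}$.

Conversely, suppose that one point is in that annulus and the other is in $(-2^{j-2},2^{j-2})$. Then $h>3\cdot2^{j-2}$, so $[x-h,y+h]\supset[-2^{j-1},2^{j-1}]$. Thus $\nu^2(\mathcal E_j)\ge r_jm_{j-2}$ whenever $2^{j-1}\ge u$.

The shifts of index do not affect convergence, because

$$\sum_j\sqrt{r_j(m_{j+1}-m_{j-2})}=\sum_j\sqrt{r_j(r_j+r_{j-1}+r_{j-2})}\le\sqrt3 .$$

If $u=0$, it follows that $S<\infty$ exactly when $\sum_{j\in\mathbb Z}\sqrt{r_jm_j}<\infty$. If $u>0$, then $\mathcal E_j$ is empty for all sufficiently negative $j$, and only the sum over $j\ge0$ matters. Since $m_j\to1$ as $j\to\infty$, both claims follow.

*Part (c).* Let $\lambda$ be the restriction of $\nu$ to $\{u\le x\le v\}$. Every pair $x<y$ of points in this set belongs to $\mathcal E$. For a dyadic interval $I$, write $I^-$ and $I^+$ for its left and right halves.

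If $I^-\times I^+$ meets $W_{j,n}$, then $|I|\ge2^{j+1}$. The midpoint of $I$ is then a multiple of $2^j$ in $(n2^j,(n+3)2^j)$. A dyadic interval is determined by its midpoint, so each cell meets at most two such rectangles. Consequently

$$\sum_I\sqrt{\lambda(I^-)\lambda(I^+)}\le2S. \tag{A.3}$$

Let $\psi(t)=t\log(1/t)$. The inequality $\log(1+t)\le\sqrt t$ gives

$$\psi(s)+\psi(t)-\psi(s+t)\le2\sqrt{st}.$$

Bisect $[-2^N,0)$ and $[0,2^N)$ repeatedly down to length $2^{-N}$, and let $I_N(x)$ be the final interval containing $x$. Telescoping and (A.3) give

$$\int_{[-2^N,2^N)}\log\frac1{\lambda(I_N(x))}\,\lambda(dx)\le\frac2e+4S .$$

As $N\to\infty$, $\lambda(I_N(x))$ decreases to $\lambda(\{x\})$. Monotone convergence finishes the proof. ∎

### A.4. Proof of Corollary 2

Take $k=0$, so that $\mathcal E=\{x<y\}$.

(a) Necessity is Corollary 1(c). For sufficiency, let $n_l=\lceil\log_2(1/p_l)\rceil$. Since $\sum_l2^{-n_l}\le1$, the Kraft theorem for countable codes [14, Section 5.2] provides a prefix-free binary code with these lengths. If the $l$th codeword is $\omega_1\cdots\omega_{n_l}$, set $\xi_l=\sum_r2\omega_r3^{-r}$.

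For a finite word $\omega$, let $P_\omega$ be the total mass of the codewords that strictly extend $\omega$. Consider the pairs of atoms $x<y$ whose codewords have longest common prefix $\omega$. These atoms lie in a single interval of length $3^{-|\omega|}$, and $y-x\ge3^{-|\omega|-1}$. So these pairs meet a bounded number of cells. Their total mass is at most $P_\omega^2$. Therefore

$$S\le C\sum_\omega P_\omega=C\sum_lp_ln_l<\infty .$$

(b) For any positions, subadditivity of the square root gives $S\le(\sum_l\sqrt{p_l})^2$. Conversely, suppose that $\sum_l\sqrt{p_l}=\infty$, and take $\xi_l=2^l$ for $l\ge1$. A failure at $x=0$ and a non-failure at $x=1$ give an improper posterior by Corollary 1(a). Since the likelihood is at most 1, the prior is improper. ∎

### A.5. Proof of Proposition 1

Let $X_1,\dots,X_d$ be independent with law $\nu$. Let $\Delta$ be the $(d-1)$-dimensional volume of the parallelepiped spanned by the vectors $X_j-X_1$, $2\le j\le d$, with $\Delta=1$ if $d=1$. Expanding their exterior product gives $\Delta\le\sum_j\prod_{l\ne j}|X_l|$. Hence $\mathbb E\Delta\le d\,(\mathbb E|X|)^{d-1}$.

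Fix $\theta$ with $b\ne0$ and $\mathcal I(\theta)$ finite. Let $y\in\mathbb R^{d-1}$ be orthonormal coordinates of the projection of $x$ on $b^\perp$. The linear map $\tilde x\mapsto(\theta\cdot\tilde x,1,y)$ has determinant $\pm|b|$. In these coordinates, apply Fischer's inequality to the first diagonal entry and (A.1) to the complementary minor. Orthogonal projection does not increase volumes, so

$$J(\theta)^2\le|b|^{-2}\,U_1(\theta)\,U_2(\theta), \tag{A.4}$$

where

$$U_1(\theta)=\mathbb E\big[(\theta\cdot\tilde X)^2w(\theta\cdot\tilde X)\big],\qquad U_2(\theta)=\mathbb E\Big[\Delta^2\prod_{j=1}^dw(\theta\cdot\tilde X_j)\Big].$$

Integrating first in $b_0$ gives

$$\int_{|b|\le2R}U_1\,d\theta\le(4R)^d\int t^2w(t)\,dt .$$

When $\Delta>0$, let $e$ be a unit vector orthogonal to all the $X_j-X_1$. The map $\theta\mapsto(\theta\cdot\tilde X_1,\dots,\theta\cdot\tilde X_d,\,e\cdot b)$ has determinant $\pm\Delta$. Since $|e\cdot b|\le2R$ on the domain of integration,

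$$\int_{|b|\le2R}U_2\,d\theta\le4R\,\|w\|_1^d\,\mathbb E\Delta .$$

By (A.4) and the Cauchy–Schwarz inequality, the integral in the statement is at most $CR^{-1}(R^{d+1}\mathbb E\Delta)^{1/2}$. ∎

### A.6. Proof of Theorem 2

**Part (a).** For $d\ge2$, summing Proposition 1 over dyadic values of $R$ shows that $J$ is integrable on bounded sets. The same holds for $J_0\le CJ$. By Lemma 2(a), $P$ is bounded. So $V<\infty$, and Lemma 1 applies.

For $d=1$ and $B=(0,\infty)$, use Corollary 1(a) and the bound $r_j\le2^{-j}\mathbb E|X-v|$. The cases $B=(-\infty,0)$ and $B=\mathbb R$ follow by reflection and by splitting the integral according to the sign of $b$.

**Part (b).** Let $p$ be the density. Almost surely, the following two properties hold.

1. Each $x_i$ is a Lebesgue density point of $\{p>0\}$.
2. No $\tilde x_i$ lies in a proper subspace spanned by some of the other $\tilde x_j$ and some of the facet normals of $\Theta$.

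Assume these properties and $q\ge1$. By (a), it remains to show that $V=\infty$.

*The cone has full dimension.* Suppose that $q\le d$. Then the strict versions of the inequalities defining $K$ have no common solution. By convex separation, a nontrivial nonnegative combination of the $\varepsilon_i\tilde x_i$ and the inner facet normals of $\Theta$ vanishes. It involves some $\tilde x_i$, because $\Theta$ is open and nonempty. Every vector involved is orthogonal to $K\neq\{0\}$. This contradicts property 2, so $q=d+1$.

*Separating hyperplanes carry mass.* Take $\theta^*$ and $i$ from Lemma 2(b), and take $\theta^\circ\in\operatorname{int}K$. On a small open half-ball $\Omega$ centered at $x_i$,

$$\varepsilon_i\,\theta^*\cdot\tilde x<0<\varepsilon_i\,\theta^\circ\cdot\tilde x .$$

The open segment between $\theta^*$ and $\theta^\circ$ lies in $\operatorname{int}K$. So every $x\in\Omega$ satisfies $\theta\cdot\tilde x=0$ for some $\theta\in\operatorname{int}K$. By property 1, the function $p_1=\min(p,1)\mathbf 1_\Omega$ has positive integral.

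For $b\ne0$, with the coordinates $y$ of Section A.5, define

$$M_b(b_0)=\frac1{|b|}\int_{\{\theta\cdot\tilde x=0\}}(1,y)(1,y)^T\,p_1\,dy .$$

For $d=1$, the integral means evaluation at a point. The first diagonal entry $g_b(b_0)$ is the density of the image of $p_1\,dx$ under $x\mapsto-b\cdot x$. The matrix $M_b(b_0)$ is positive definite whenever $g_b(b_0)>0$. By Fubini's theorem,

$$\int_{\operatorname{int}K}g_b(b_0)\,d\theta=\int p_1(x)\,\operatorname{Leb}\{b:(-b\cdot x,b)\in\operatorname{int}K\}\,dx>0 .$$

Hence there is a compact set $O\subset\operatorname{int}K\cap\{b\ne0\}$ of positive measure on which $g_b(b_0)>0$.

*Divergence.* Let $\Gamma_R$ be the Gram matrix of the functions $(1,y,R\,\theta\cdot\tilde x)$ for the measure $p_1\,dx$ restricted to $\{|R\,\theta\cdot\tilde x|\le1\}$. Fix $b$. At every Lebesgue point $b_0$ of $M_b$,

$$R\,\Gamma_R\longrightarrow2\operatorname{diag}\big(M_b(b_0),\,g_b(b_0)/3\big)\qquad(R\to\infty). \tag{A.5}$$

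Also $J_0(R\theta)^2\ge(R|b|)^{-2}\det\Gamma_R$. By (A.5), $\liminf_{R\to\infty}R^{(d+3)/2}J_0(R\theta)>0$ for almost every $\theta\in O$. Fatou's lemma and a change of scale now give, for all large $R$,

$$\int_{RO}J_0\,d\theta\ge cR^{(d-1)/2}. \tag{A.6}$$

The sets $RO$ lie in $P$ and move off to infinity, while these integrals do not tend to zero. Thus $V=\infty$.

**Part (c).** The case $q=0$ follows from (a), so let $q\ge1$. Here $\mathbb E|X|^2<\infty$, so $J$ is bounded. All the claims therefore follow from (3) by summing over dyadic $R$.

*Upper bound in (3).* For $b\ne0$, integrating over $b^\perp$ gives

$$\operatorname{tr}\mathcal I_0(\theta)\le C\int_{|b_0+|b|t|\le1}(1+|t|)^{-2}\,dt .$$

The domain of integration has length $2/|b|$.

- If $|b_0|\le2$, the integral is at most $\min(2,2/|b|)$.
- If $|b_0|>2$, then $|t|\ge|b_0|/(2|b|)$ on the domain, and the integral is at most $4/(2|b|+|b_0|)$.

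In both cases $\operatorname{tr}\mathcal I_0(\theta)\le C/|\theta|$. Moreover,

$$\theta^T\mathcal I_0(\theta)\theta\le\nu\{|\theta\cdot\tilde x|\le1\}\le\operatorname{tr}\mathcal I_0(\theta).$$

So the smallest eigenvalue of $\mathcal I_0(\theta)$ is at most $C|\theta|^{-3}$, and the other $d$ are at most $C|\theta|^{-1}$. This gives $J_0(\theta)\le C|\theta|^{-(d+3)/2}$.

By Lemma 2(a), the set $P\cap\{|\theta|<2R\}$ has volume at most $CR^q$. Hence, for every $R>0$,

$$\int_{R\le|\theta|<2R}G\,d\theta\le CR^{\,q-(d+3)/2}.$$

Lemma 1 bounds the left-hand side of (3) by

$$C\sum_{n\ge1}e^{-cn}n^{d+1}(R/n)^{q-(d+3)/2}\le CR^{\,q-(d+3)/2}.$$

*Lower bound in (3).* Take $\theta^*$ and $i$ from Lemma 2(b). Choose $\delta>0$ such that $p\ge c$ on the ball of radius $\delta$ about $x_i$. There is $\eta\in(0,1)$ with the following property. If $\theta/|\theta|$ is within $\eta$ of $\theta^*$, then $|b|\asymp|\theta|$, and the hyperplane $\theta\cdot\tilde x=0$ passes within $\delta/2$ of $x_i$.

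For such $\theta$ of large norm, the intersection of the ball with the slab $\{|\theta\cdot\tilde x|\le1\}$ contains a box. We may take one of its half-sides equal to $1/|b|$ and the others equal to $\delta/(4\sqrt d)$. For any box $Q$ with half-sides $h_1,\dots,h_d$,

$$\det\int_Q\tilde x\tilde x^T\,dx=\operatorname{Leb}(Q)^{d+1}\prod_{j=1}^d\frac{h_j^2}3 .$$

It follows that $J_0(\theta)\ge c|\theta|^{-(d+3)/2}$ for these $\theta$.

Since $\Theta$ is an open cone, it contains a ball $U$ on which $|\theta\cdot\tilde x_j|\le1$ for all $j$. Convexity gives $\Theta+\overline\Theta\subset\Theta$, so $U+K\subset P$. Let $U'$ be the section of $U$ through its center parallel to $K^\perp$, and let

$$K_0=\{\kappa\in K:\ |\kappa-\tfrac32\theta^*|<\eta/4\}.$$

The set $K_0$ has positive $q$-dimensional measure, because $K$ is convex of dimension $q$. So $U'+RK_0\subset P$ has volume $cR^q$. For large $R$, it lies in the shell $R\le|\theta|<2R$, and its directions are within $\eta$ of $\theta^*$. Integrating the lower bound on $J_0$ over this set and applying Lemma 1 proves (3). ∎

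### A.7. Proof of Proposition 2

The second moment makes $\mathcal I$ bounded and continuous on $\mathbb R^{d+1}$. It is positive definite by Assumption 1. Hence $J\le(\operatorname{tr}\mathcal I)^{(d+1)/2}\le C\operatorname{tr}\mathcal I$, and for every $b$,

$$\int_{\mathbb R}J(b_0,b)\,db_0\le C\|w\|_1\,\mathbb E|\tilde X|^2 .$$

Also, $\ell_kJ$ is bounded away from zero on $\{|b_0|\le1,\ |b|\le1\}$. For every sample, including the empty one, we thus have

$$\int_{\mathbb R}\ell_kJ\,db_0\asymp1\qquad(|b|\le1).$$

This proves (b) and (d). It also shows that $\pi_\gamma$ is integrable on $\{|b|\le1\}$ when $\gamma<d$. Proposition 1 gives integrability on $\{|b|>1\}$ when $\gamma>(d-1)/2$, which proves (a).

For (c), apply (A.6) to a generic sample of size one, for which $q=d+1$. Since $|b|\asymp R$ on $RO$, we obtain $\int_{RO}\pi_\gamma\,d\theta\ge cR^{(d-1)/2-\gamma}$. This does not tend to zero, so $\pi_\gamma$ is improper. ∎

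### A.8. Proof of Proposition 3

By continuity and the Gaussian tail expansion, $w(t)\asymp(1+|t|)e^{-t^2/2}$ on $\mathbb R$. Let $r^2=b^T\Sigma b$, and let $Y$ be standard Gaussian in $\mathbb R^d$. After an affine change of variables,

$$J(\theta)^2=\det\Sigma\cdot\det\mathbb E\big[w(\tau+rY_1)\tilde Y\tilde Y^T\big].$$

Complete the square:

$$(\tau+ry)^2+y^2=\rho^2\Big(y+\frac{r\tau}{\rho^2}\Big)^2+\frac{\tau^2}{\rho^2}.$$

Substitute $Y_1=-r\tau/\rho^2+\xi_1/\rho$ and $Y_j=\xi_j$ for $j\ge2$. The map $\tilde\xi\mapsto\tilde Y$ has determinant $1/\rho$. The determinant is monotone on positive semidefinite matrices, so

$$J(\theta)^2\asymp\det\Sigma\cdot\rho^{-2}\Big(\rho^{-1}e^{-\tau^2/(2\rho^2)}\Big)^{d+1}\det\mathbb E\Big[\Big(1+\Big|h+\frac r\rho\,\xi_1\Big|\Big)\tilde\xi\tilde\xi^T\Big],$$

where $h=\tau/\rho^2$ and $\xi$ is standard Gaussian. Since $r\le\rho$,

$$\frac{1+|h|}{1+|\xi_1|}\le1+\Big|h+\frac r\rho\,\xi_1\Big|\le(1+|h|)(1+|\xi_1|).$$

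The last determinant is therefore $\asymp(1+|h|)^{d+1}$, with constants depending only on $d$. Taking square roots gives the result. ∎
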